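# A short proof of dominance results for the inverse scatter matrix of an elliptically symmetric distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the results of Fourdrinier, Mezoued and Wells on improving the estimator $aS^+$ of a $p\times p$ inverse scatter matrix under quadratic loss, where $S$ has $n$ degrees of freedom and may be singular. Let $f$ be the density generator and $F(t)=\frac12\int_t^\infty f$. We replace the Stein–Haff identity by a one-sided divergence inequality, tested on $F$. When $F/f$ is bounded above and $|n-p|\ge3$, this gives their general theorem and their result on orthogonally invariant estimators, the latter for monotone shrinkage functions that need not be differentiable. When $F/f$ is bounded away from zero, it gives their two theorems on Efron–Morris type estimators together, under a weaker explicit bound on the shrinkage function. One of these two theorems needs the correction of a misprinted bound; we show that it is false as printed.

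*AMS subject classifications:* 62H12, 62F10, 62C99.

*Keywords:* Elliptically symmetric distributions; Inverse scatter matrix; Moore–Penrose inverse; Quadratic loss; Stein–Haff identity.

## 1. Introduction

Multiples of the inverse sample covariance matrix can often be improved upon as estimators of a precision matrix. For normal data, see Efron and Morris [3] and Tsukuma and Konno [16], and Kubokawa and Srivastava [12] for the singular case. Fourdrinier, Mezoued and Wells [5] obtained results of this kind for elliptically symmetric distributions, whether or not the sample covariance matrix is invertible. The purpose of this article is to simplify their proofs.

Let $X\in\mathbb R^p$ and $U\in\mathbb R^{p\times n}$ have joint density
$$
|\Sigma|^{-(n+1)/2}f(z),\qquad z=(x-\theta)^\top\Sigma^{-1}(x-\theta)+\operatorname{tr}(u^\top\Sigma^{-1}u),\tag{1.1}
$$
with $\theta$ and $\Sigma$ unknown. Put $S=UU^\top$, let $S^+$ be its Moore–Penrose inverse, and set $F(t)=\frac12\int_t^\infty f(s)\,ds$. We will use one or the other of the conditions
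$$
F\le b\,f,\tag{1.2}
$$
$$
F\ge c\,f,\tag{1.3}
$$
where $b$ and $c$ are positive constants.

The loss is $\operatorname{tr}\{(\hat\Sigma^{-1}-\Sigma^{-1})^2\}$. For fixed $a>0$, we compare $aS^+$ with
$$
\hat\Sigma_G^{-1}=aS^++S\,G(X,S),
$$
where $G$ is a $p\times p$ matrix function. The loss of $\hat\Sigma_G^{-1}$ minus that of $aS^+$ is $A-2C$, where
$$
A=\operatorname{tr}\{(SG)^2+2aS^+SG\},\qquad C=\operatorname{tr}(\Sigma^{-1}SG).\tag{1.4}
$$
As in [5], an estimator *improves* on $aS^+$ if its risk is nowhere larger. There is nothing to prove where $aS^+$ has infinite risk. In the proofs we may therefore assume that
$$
E\operatorname{tr}\{(S^+)^2\}<\infty,\tag{1.5}
$$
and we must show that $E[A-2C]\le0$.

The proofs in [5] rest on an exact Stein–Haff identity (see Haff [8], Kubokawa and Srivastava [11] and Konno [10] for earlier versions). Evaluating it requires the derivatives of the eigenvalues and eigenvectors of $S$, the derivative of $S^+$, and a conversion to Haff's operator. These calculations fill an appendix of about twelve pages, and later work [4, 7] uses the same calculus. Two other routes are available for orthogonally invariant estimators. One combines the divergence formula of Candès, Sing-Long and Trzasko [2] with an analysis of the set of repeated singular values, as in Hansen [9]. The other, due to Sheena [13], derives an unbiased risk estimate by integrating by parts in the eigenvalue density. All of these differentiate the shrinkage functions and compute an exact expression, much of which is then discarded because of its sign.

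Here we ask only for an inequality, in the sense of distributions. The general theorem then follows from the choice of one test function. For orthogonally invariant estimators, monotonicity gives the inequality directly. For Efron–Morris type estimators, it comes from the observation that the rows or columns of $S^+U$ are James–Stein vector fields. No result of [5] is used.

Several ingredients are borrowed. The basic step is still the integration by parts of Stein [14], with the function $F$ used as in Berger [1] and Fourdrinier, Strawderman and Wells [6]. Hansen [9] uses the sign of a divergence to dispense with its integrability. Working in eigenvalue coordinates is Sheena's idea [13]; see also [12]. The description of $S^+U$ by residuals underlies the negative second moment identity of Tao and Vu [15]. For the general theorem, whose hypothesis is itself a divergence inequality, the saving is the removal of the identity and of its auxiliary probability measure. The larger saving is in the results on explicit estimators.

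Section 2 proves the general theorem and treats orthogonally invariant estimators. Section 3 treats Efron–Morris type estimators. Section 4 contains two examples and Section 5 some concluding remarks. The two divergence inequalities that we need are proved in the Appendix.

Throughout, $m=\min(n,p)$ and $d=|n-p|$. For matrices, $\langle M,M'\rangle=\operatorname{tr}(M^\top M')$ and $\|M\|^2=\langle M,M\rangle$. Gradients and divergences are taken in $u\in\mathbb R^{p\times n}$. A *test function* is a nonnegative Lipschitz function of $u$ with compact support.

## 2. General conditions and orthogonally invariant estimators

Associate with $G$ the vector field $V=G^\top u$, so that
$$
C=\langle\Sigma^{-1}u,V\rangle.
$$
We write $\operatorname{div}V\ge h$ if, for each $x$, the field $V$ and the function $h$ are locally integrable in $u$ and
$$
-\int\langle\nabla\phi,V\rangle\,du\ \ge\ \int\phi\,h\,du\quad\text{for every test function }\phi.\tag{2.1}
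$$
When $V$ is weakly differentiable, this is the usual inequality, almost everywhere. All our results follow from the next proposition.

**Proposition 2.1.** *Suppose that $E|C|<\infty$ and $\operatorname{div}V\ge h$. Then $\hat\Sigma_G^{-1}$ improves on $aS^+$ in each of the following cases:*

(i) *(1.2) holds, $h\le0$ and $A\le2bh$;*

(ii) *(1.3) holds, $h\ge0$ and $A\le2ch$.*

**Proof.** Let $f_N=\min(f,N)\mathbb 1_{[0,N]}$ and $F_N(t)=\frac12\int_t^\infty f_N$. For fixed $x$, $\phi=F_N(z)$ is a test function with gradient $-f_N(z)\Sigma^{-1}u$ almost everywhere. So (2.1) reads
$$
\int f_N(z)\,C\,du\ \ge\ \int F_N(z)\,h\,du .
$$
Integrate in $x$ and let $N\to\infty$, by dominated convergence on the left and, since $h$ has one sign, by monotone convergence on the right. In both cases $2F(z)h\ge f(z)A$. Hence
$$
2\iint f(z)\,C\ \ge\ 2\iint F(z)\,h\ \ge\ \iint f(z)\,A ,
$$
that is, $E[A-2C]\le0$. $\square$

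The following is Theorem 2.1 of [5]. Its regularity assumptions are those of Lemma 2.1 of [5], under which it is proved there. Weak differentiability is understood in $u$, the variable of the derivative in (2.2).

**Theorem 2.1.** *Assume (1.2) and $d\ge3$. Let $G$ be weakly differentiable, with $E|\operatorname{tr}(\Sigma^{-1}SG)|<\infty$. Then $aS^++SG$ improves on $aS^+$ if*
$$
\operatorname{tr}\{(n-d+3)G+U\nabla_{U^\top}G^\top\}\ge0,\tag{2.2}
$$
$$
\operatorname{tr}G\le0,\tag{2.3}
$$
$$
\operatorname{tr}\{(SG)^2+2(aS^+S-b(d-3)I_p)G\}\le0.\tag{2.4}
$$

**Proof.** By the product rule,
$$
\operatorname{div}V=n\operatorname{tr}G+\sum_{i,j,k}u_{kj}\frac{\partial G_{ki}}{\partial u_{ij}}=n\operatorname{tr}G+\operatorname{tr}(u\nabla_{u^\top}G^\top).
$$
With $h=(d-3)\operatorname{tr}G$, the three conditions therefore give $\operatorname{div}V\ge h$, $h\le0$ and $A\le2bh$. Apply Proposition 2.1(i). $\square$

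The variant in Remark 2.2 of [5] is this theorem applied to $S^+SG$, which defines the same estimator as $G$.

We turn to orthogonally invariant estimators. Write the singular value decomposition as $u=HL^{1/2}K^\top$, where $H$ and $K$ have $m$ orthonormal columns and $L=\operatorname{diag}(l_1,\dots,l_m)$ with $l_1>\dots>l_m>0$. Then $S=HLH^\top$. Lebesgue measure decomposes as
$$
du=w(l)\,dl\,\mu(dH,dK),\qquad w(l)=\prod_k l_k^{(d-1)/2}\prod_{j<k}(l_j-l_k),\tag{2.5}
$$
where $\mu$ is a finite measure not depending on $l$. This is classical (see Uhlig [17]), and Appendix A.1 recalls the derivation. The next lemma is proved in Appendix A.2.

**Lemma 2.1.** *Let $d\ge4$. Let $0\le g_1(L)\le\dots\le g_m(L)$ be bounded measurable functions, each $g_k$ being nonincreasing in $l_k$. If $G=-H\operatorname{diag}(g_k/l_k^2)H^\top$, then $\operatorname{div}V\ge(d-3)\operatorname{tr}G$.*

We obtain Corollary 2.1 of [5], without its differentiability assumption.

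**Corollary 2.1.** *Assume (1.2) and $d\ge3$. Let $\delta_1(L)\ge\dots\ge\delta_m(L)$ be measurable, each $\delta_k$ being nondecreasing in $l_k$. If*
$$
2b(d-3)-a\le\delta_k(L)\le a,\qquad k=1,\dots,m,
$$
*then $H\operatorname{diag}(\delta_k/l_k)H^\top$ improves on $aS^+$.*

**Proof.** Suppose first that $d=3$. By (1.2), $f$ is bounded away from zero near the origin. Since $w/l_m^2$ is not integrable there, $aS^+$ has infinite risk and there is nothing to prove.

For $d\ge4$, the estimator is $\hat\Sigma_G^{-1}$ with $G$ as in Lemma 2.1 and $g_k=a-\delta_k$. Thus $\operatorname{div}V\ge h$, where $h=-(d-3)\sum_kg_k/l_k^2\le0$. Moreover,
$$
A=-\sum_k\frac{g_k\,(a+\delta_k)}{l_k^2}\le2bh .
$$
Finally, $|C|$ is at most a constant multiple of $\operatorname{tr}S^+$, which is integrable by (1.5). Apply Proposition 2.1(i). $\square$

## 3. Estimators of Efron–Morris type

Let $Q_0$ be a fixed orthogonal projector of rank $q\ge1$ in $\mathbb R^p$. Put $t=\operatorname{tr}S$, $P=SS^+$ and $W=S^+u$. The invertible and singular cases differ only through the constants
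$$
(\kappa,\nu)=\begin{cases}(q,\ n-p-1)&\text{if }p\le n,\\ (n,\ q-n-1)&\text{if }p>n.\end{cases}
$$
The next lemma is proved in Appendix A.3.

**Lemma 3.1.** *If $d\ge2$, there is a function $\tau>0$ such that*
$$
\operatorname{div}(Q_0W)\ge\nu\tau,\qquad\operatorname{tr}(S^+Q_0)\le\tau,\qquad\kappa/t\le\tau/\kappa .
$$

**Theorem 3.1.** *Assume (1.3). Let $\beta$ be a nondecreasing function on $(0,\infty)$ with*
$$
0\le\beta(t)\le2\kappa(c\nu-a)-4c.\tag{3.1}
$$
*Then $aS^++\{\beta(t)/t\}\,SS^+Q_0$ improves on $aS^+$.*

**Proof.** Condition (3.1) forces $\nu>2/\kappa$, and hence $d\ge2$. Put $\gamma=\beta(t)/t$, so that $G=\gamma S^+Q_0$ and $V=\gamma Q_0W$.

Since $1/t\le\operatorname{tr}S^+$, the quantity $|A|+|C|$ is at most a constant multiple of $1+\operatorname{tr}\{(S^+)^2\}$, uniformly over all $\beta$ satisfying (3.1). By (1.5) and dominated convergence, we may therefore assume that $\beta$ is smooth and vanishes near $0$: mollify $\beta\mathbb 1_{[\varepsilon,\infty)}$ and let $\varepsilon\to0$.

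The matrix $PQ_0P$ has at most $\kappa$ nonzero eigenvalues, all in $[0,1]$. Hence
$$
0\le\langle u,Q_0W\rangle=\operatorname{tr}(PQ_0)\le\kappa,\qquad\operatorname{tr}\{(PQ_0)^2\}\le\kappa.\tag{3.2}
$$
Apply the first inequality of Lemma 3.1 to the test functions $\gamma\phi$. As $\nabla t=2u$ and $\gamma'\ge-\gamma/t$, we get
$$
\operatorname{div}V\ \ge\ \gamma\nu\tau+2\gamma'\operatorname{tr}(PQ_0)\ \ge\ (\nu-2/\kappa)\,\gamma\tau=:h\ \ge\ 0 .
$$
By (3.2), Lemma 3.1 and (3.1),
$$
A\le\gamma^2\kappa+2a\gamma\tau\le(\beta/\kappa+2a)\,\gamma\tau\le2ch .
$$
Apply Proposition 2.1(ii). $\square$

Theorems 3.1 and 3.2 of [5] assume both (1.2) and (1.3), so that $b\ge c$. We now check that they are covered, the first after a correction.

**Remark 3.1.** For $p<n-3$, the last bound in the proof of Theorem 3.1 of [5], numbered (3.15) there, gives improvement when
$$
0<\beta(t)<2\{(n-p-1)c-a-2b\}.
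$$
This implies (3.1), because $b\ge c$ and $\kappa\ge1$. The term $-a$ is missing from the printed condition (3.13) of [5]. Example 4.1 shows that it cannot be omitted.

**Remark 3.2.** For $p>n$, the hypotheses of Theorem 3.2 of [5] include
$$
0<\beta(t)<Mn/q-2b-a,\qquad M=(b-c)(n-p-1)+c(q-3n).
$$
Then $0<M\le c(q-3n)$, so that $n/q<1$ and $Mn/q\le c\nu$. Hence $0<\beta(t)<c\nu-a-2c$, which implies (3.1). The remaining hypotheses of that theorem are not needed. The proof in [5] treats $PQ_0$ as a projector, which it is only when $P$ and $Q_0$ commute; the inequalities (3.2) avoid this step.

## 4. Examples of elliptically symmetric distributions

**Example 4.1.** For the normal distribution, $F=f$ and $b=c=1$. Take $p=q=1$ and $n=8$. Since $S/\Sigma$ is $\chi^2_8$, the estimator $\alpha/S$ has risk
$$
\Sigma^{-2}\,(\alpha^2/24-\alpha/3+1).
$$
For constant $\beta>0$, the estimator $(a+\beta)/S$ thus improves on $a/S$ if and only if $\beta\le2(4-a)$. This is exactly (3.1). The printed conditions of Theorem 3.1 of [5] are $0<a<4$ and $0<\beta<8$. They allow $a=3$ and $\beta=7$, for which the risk increases from $\frac38\Sigma^{-2}$ to $\frac{11}6\Sigma^{-2}$.

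**Example 4.2.** For the $t$-distribution with $\eta>0$ degrees of freedom, $f(s)\propto(\eta+s)^{-\{p(n+1)+\eta\}/2}$ and
$$
\frac{F(s)}{f(s)}=\frac{\eta+s}{p(n+1)+\eta-2}.
$$
This ratio is unbounded, so the results of [5] do not apply. However, (1.3) holds with $c=\eta/\{p(n+1)+\eta-2\}$. Theorem 3.1 therefore applies, and it allows a nonzero $\beta$ whenever $0<a<c(\nu-2/\kappa)$.

## 5. Concluding remarks

The distribution of the data enters the argument essentially through the test function $F_N(z)$ of Proposition 2.1. Lemmas 2.1 and 3.1 concern Lebesgue measure alone. The sign of $h$ determines which bound on $F/f$ is needed: an upper bound for the orthogonally invariant estimators, which decrease $aS^+$, and a lower bound for the Efron–Morris type estimators.

The method gives sufficient conditions for improvement. It does not give an unbiased estimate of the risk, for which an exact identity is still required.

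## Appendix

### A.1. The volume element (2.5)

Transposing if necessary, assume $p\ge n=m$. Lebesgue measure is invariant under left and right multiplication by orthogonal matrices. It is therefore enough to compute the Jacobian at the $p\times n$ diagonal matrix $D$ with entries $\sigma_k=l_k^{1/2}$. There $du=dD+\Omega D-D\Omega'$, with $\Omega$ and $\Omega'$ skew-symmetric. This linear map splits into three kinds of blocks.

- On the diagonal, $du_{kk}=dl_k/(2\sigma_k)$.
- For $j<k\le m$, we have $du_{jk}=\sigma_k\Omega_{jk}-\sigma_j\Omega'_{jk}$ and $du_{kj}=-\sigma_j\Omega_{jk}+\sigma_k\Omega'_{jk}$. The determinant has absolute value $l_j-l_k$.
- For each of the $d$ rows $j>m$, we have $du_{jk}=\sigma_k\Omega_{jk}$.

The product of these factors is a constant multiple of $w(l)$. $\square$

### A.2. Proof of Lemma 2.1

Put $h=(d-3)\operatorname{tr}G=-(d-3)\sum_kg_k/l_k^2$. Since $d\ge4$, $w/l_m^2$ is integrable on bounded sets, so $V$ and $h$ are locally integrable.

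Write $\partial_k=\partial/\partial l_k$, with $H$, $K$ and the other $l_j$ held fixed. Then $V=-2\sum_k(g_k/l_k)\,\partial_ku$. For a test function $\phi$, it follows that
$$
-\langle\nabla\phi,V\rangle=2\sum_k\frac{g_k}{l_k}\,\partial_k\phi .
$$

Consider $\phi w/l_k$ as a function of $l_k\in(l_{k+1},l_{k-1})$, where $l_0=\infty$ and $l_{m+1}=0$. It is nonnegative and absolutely continuous, and it has bounded support. It also vanishes at the left endpoint, because of the factor $l_k-l_{k+1}$ if $k<m$ and the factor $l_m^{(d-3)/2}$ if $k=m$. Its derivative therefore has a nonnegative integral over every initial subinterval. As $g_k$ is nonincreasing in $l_k$, the function $g_k=\int_0^\infty\mathbb 1\{g_k>s\}\,ds$ is a mixture of indicators of such subintervals. Hence
$$
\int g_k\,\partial_k(\phi w/l_k)\,dl_k\ge0.\tag{A.1}
$$

On the other hand,
$$
\partial_k\log\frac{w}{l_k}=\frac{d-3}{2l_k}+\sum_{j\ne k}\frac1{l_k-l_j},
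$$
so that
$$
\frac2w\sum_kg_k\,\partial_k(\phi w/l_k)=-\langle\nabla\phi,V\rangle-\phi h+2\phi\sum_{j<k}\frac{g_j/l_j-g_k/l_k}{l_j-l_k}.
$$
The last sum is nonpositive, since $0\le g_j\le g_k$ and $l_j>l_k$ for $j<k$. Integrate against (2.5), noting that each term is integrable. The integral of the left side is nonnegative by (A.1), and (2.1) follows. $\square$

### A.3. Proof of Lemma 3.1

The statement is invariant under rotations of $\mathbb R^p$, so we may take $Q_0=\operatorname{diag}(I_q,0)$. Let $y_1,\dots,y_m$ be the rows of $u$ if $p\le n$, and its columns if $p>n$. They are linearly independent for almost every $u$. Let $\Pi_i$ be the orthogonal projector onto the orthogonal complement of $\{y_j:j\ne i\}$. It has rank $d+1$ and does not depend on $y_i$. Put
$$
r_i=\Pi_iy_i,\qquad\tau=\sum_{i=1}^\kappa|r_i|^{-2}.
$$

We have $Wu^\top=I_p$ if $p\le n$, and $u^\top W=I_n$ if $p>n$. The rows, respectively columns, of $W$ lie in the span of the $y_i$, and so form the dual basis. The $i$th of them is therefore $r_i/|r_i|^2$.

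Since $WW^\top=S^+$, we get $\operatorname{tr}(S^+Q_0)=\|Q_0W\|^2\le\tau$. Since $\sum_{i\le\kappa}|r_i|^2\le t$, the Cauchy–Schwarz inequality gives $\kappa^2\le t\tau$. This proves the second and third inequalities.

As a function of $y_i$, the vector $r_i/|r_i|^2$ is the James–Stein field of a subspace of dimension $d+1\ge3$. It is weakly differentiable, with Jacobian matrix
$$
|r_i|^{-2}\left(\Pi_i-2r_ir_i^\top/|r_i|^2\right).
$$
The integral of $|r_i|^{-2}$ over a centered ball in $y_i$ is finite and does not depend on the other $y_j$. By Fubini's theorem, $\tau$ and $Q_0W$ are locally integrable, and we may integrate by parts in one $y_i$ at a time.

If $p\le n$, only the first $q$ rows contribute, and $\operatorname{div}(Q_0W)=(d+1-2)\tau=\nu\tau$. If $p>n$, then $I_p-\Pi_i$ has rank $n-1$, so $\operatorname{tr}(Q_0\Pi_i)\ge q-n+1$. Hence
$$
\operatorname{div}(Q_0W)=\sum_{i=1}^n\frac1{|r_i|^2}\left\{\operatorname{tr}(Q_0\Pi_i)-2\frac{|Q_0r_i|^2}{|r_i|^2}\right\}\ge(q-n-1)\,\tau=\nu\tau.\qquad\square
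$$

## References

[1] J.O. Berger, Minimax estimation of location vectors for a wide class of densities, Ann. Statist. 3 (1975) 1318–1328.

[2] E.J. Candès, C.A. Sing-Long, J.D. Trzasko, Unbiased risk estimates for singular value thresholding and spectral estimators, IEEE Trans. Signal Process. 61 (2013) 4643–4657.

[3] B. Efron, C. Morris, Multivariate empirical Bayes and estimation of covariance matrices, Ann. Statist. 4 (1976) 22–32.

[4] D. Fourdrinier, A.M. Haddouche, F. Mezoued, Covariance matrix estimation under data-based loss, arXiv:2012.11920.

[5] D. Fourdrinier, F. Mezoued, M.T. Wells, Estimation of the inverse scatter matrix of an elliptically symmetric distribution, J. Multivariate Anal. 143 (2016) 32–55.

[6] D. Fourdrinier, W.E. Strawderman, M.T. Wells, Robust shrinkage estimation for elliptically symmetric distributions with unknown covariance matrix, J. Multivariate Anal. 85 (2003) 24–39.

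[7] A.M. Haddouche, D. Fourdrinier, F. Mezoued, Scale matrix estimation of an elliptically symmetric distribution in high and low dimensions, J. Multivariate Anal. 181 (2021) 104680.

[8] L.R. Haff, An identity for the Wishart distribution with applications, J. Multivariate Anal. 9 (1979) 531–544.

[9] N.R. Hansen, A comment on Stein's unbiased risk estimate for reduced rank estimators, arXiv:1708.09657.

[10] Y. Konno, Shrinkage estimators for large covariance matrices in multivariate real and complex normal distributions under an invariant quadratic loss, J. Multivariate Anal. 100 (2009) 2237–2253.

[11] T. Kubokawa, M.S. Srivastava, Robust improvement in estimation of a covariance matrix in an elliptically contoured distribution, Ann. Statist. 27 (1999) 600–609.

[12] T. Kubokawa, M.S. Srivastava, Estimation of the precision matrix of a singular Wishart distribution and its application in high-dimensional data, J. Multivariate Anal. 99 (2008) 1906–1928.

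[13] Y. Sheena, Unbiased estimator of risk for an orthogonally invariant estimator of a covariance matrix, J. Japan Statist. Soc. 25 (1995) 35–48.

[14] C.M. Stein, Estimation of the mean of a multivariate normal distribution, Ann. Statist. 9 (1981) 1135–1151.

[15] T. Tao, V. Vu, Random matrices: universality of ESDs and the circular law (with an appendix by M. Krishnapur), Ann. Probab. 38 (2010) 2023–2065.

[16] H. Tsukuma, Y. Konno, On improved estimation of normal precision matrix and discriminant coefficients, J. Multivariate Anal. 97 (2006) 1477–1500.

[17] H. Uhlig, On singular Wishart and singular multivariate beta distributions, Ann. Statist. 22 (1994) 395–405.
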